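# Boosting the confidence of agnostic learners: the trade-off between samples and oracle calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study procedures that turn an agnostic learner with constant success probability into one that fails with probability at most $\delta$, using the learner only as a black box. The classical procedure multiplies the sample size by $L\asymp\log(1/\delta)$. For bounded losses and a budget of $K\ge L^2$ calls to the learner, we show that the best worst-case multiplier is $L^{1/3}+\sqrt{L/\log K}$, up to one logarithmic factor in the sample size. Polynomially many calls therefore give exponent $1/2$, and any smaller exponent requires $\exp(L^{\Omega(1)})$ calls. The upper bound comes from validating runs on overlapping, lightly edited subsamples. The lower bound holds for adaptive procedures that may fabricate data and return any action.

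## 1 Introduction

Guarantees for learning algorithms are often easiest to prove at constant confidence, while users need them to hold with high probability. Given a loss $\ell(a;z)\in[0,1]$, a data distribution $P$, and a benchmark class $\mathcal H$ inside a set $\mathcal A$ of actions, write
$$R_P(a)=\mathbf E_P\,\ell(a;Z),\qquad R_P^*=\inf_{h\in\mathcal H}R_P(h).$$
Suppose a learner attains excess risk $\varepsilon$ from $m$ samples with probability $3/4$. The standard way to reach probability $1-\delta$ is to run it on about $L=\log(8/\delta)$ disjoint samples and select a candidate by validation [11, 16]. This costs $O(mL+L/\varepsilon^2)$ samples and $O(L)$ calls.

For many particular problems, specially designed learners avoid the factor $L$ on $m$. This leaves open how much of that factor a general-purpose procedure must pay, and whether more computation can reduce it.

**Our contributions.** We answer both questions for black-box procedures, up to a logarithmic factor.

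- For every $1\le b\le L^{1/3}$, we give a procedure that makes $O(Le^b)$ calls and uses $O\big(m\sqrt{L/b}\,\log(2mL/\varepsilon)+L/\varepsilon^2\big)$ samples (Algorithm 1, Theorem 1).
- Any procedure making $K$ calls needs $\Omega\big(mL^{1/3}+m\sqrt{L/\log K}\big)$ samples, in a parameter range where the validation cost is negligible (Theorem 7).

Together these results exhibit a gap between oracle-efficient and unrestricted boosting, and describe the curve between the two.

**Review of related work.** Repetition on disjoint samples remains the usual generic tool; see [10, Prop. 35] for a recent use. An additive cost of confidence is known for binary classification [14], and for learners with a leave-one-out guarantee on every data set [1, 8]. The generic route from an agnostic learner to such a guarantee loses a factor $1/\varepsilon$ in sample size [5]. We know of no published general bound improving on the multipliers $L$ and $1/\varepsilon$, and of no lower bound in terms of the number of calls. In distribution testing, Diakonikolas et al. [7] ask whether standard amplification is sample-optimal, and beat it with a problem-specific tester.

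Several of our tools have antecedents. Lemma 3 combines the variational view of strong data processing inequalities [2, 4] with the choice of an extremal link used in spreadness arguments [3]. Lemma 5 has the flavor of a container theorem [6, 15]. Its proof is related to spectral bounds for intersecting families [9], and uses the entropy proof of the level-one inequality [12]. Lemma 6 uses Luby's rule for sampling independent sets [13].

## 2 Theoretical analysis

We fix the model in section 2.1, prove the upper bound in section 2.2, and prove the lower bound in section 2.3. Longer proofs are in the appendix.

### 2.1 Preliminaries

Fix $\varepsilon,\delta\in(0,1)$ and put $L=\log(8/\delta)$. All maps are assumed measurable. Our only condition on the base learner is the following.

**A1.** The possibly randomized map $\mathsf A:\mathcal Z^m\to\mathcal A$ satisfies, for every $P$ and $S\sim P^m$,
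$$\mathbf P\{R_P(\mathsf A(S))\le R_P^*+\varepsilon\}\ge 3/4.$$

A *booster* knows $\mathcal Z,\mathcal A,\ell,m,\varepsilon,\delta$, but not $\mathcal H$. It receives an i.i.d. sample from $P$ and may call $\mathsf A$ on adaptively chosen elements of $\mathcal Z^m$. Its other computations are unrestricted, and it may return any action. It is *valid* if its excess risk is at most $2\varepsilon$ with probability at least $1-\delta$, for every problem, every $P$, and every $\mathsf A$ satisfying A1. Sample and call counts are worst-case.

For a multiset $S$, we let $\mathsf A(S)$ denote the output on $m$ elements drawn from $S$ without replacement, or a fixed action if $|S|<m$. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version, recalling that $\mathrm{kl}(x\|y)\ge(\sqrt x-\sqrt y)^2$. The symbols $\lesssim$, $c$ and $C$ denote or hide absolute constants.

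### 2.2 Boosting with a budget of calls

Given $b$, set
$$n=\Big\lceil C_0\Big(m\sqrt{L/b}\,\log\frac{2mL}{\varepsilon}+\frac L{\varepsilon^2}\Big)\Big\rceil,\qquad \rho=\frac{c_0\sqrt{b/L}}{\log n}.$$
We choose $c_0$ small and then $C_0$ large. Hidden constants in the proofs depend on neither.

> **Algorithm 1.** Validation of edited subsamples.
>
> Draw a pool of $\min\{\mathrm{Poisson}(n),2n\}$ points, and a separate validation sample of $n$ points.
>
> For $j=1,\dots,K=\lceil32Le^b\rceil$, run the following *trial* independently.
>
> 1. Put each pool point in $S$ with probability $\rho$.
> 2. While a fair coin shows heads, choose a uniform pool point. With equal probability, add a copy of it to $S$ or remove a copy if one is present.
> 3. Set $a_j=\mathsf A(S)$.
>
> Return the $a_j$ with the smallest validation loss.

**Theorem 1.** *For every $1\le b\le L^{1/3}$, Algorithm 1 is a valid booster. It uses at most $3n$ samples and $\lceil32Le^b\rceil$ calls.*

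The proof supposes that bad pools have probability above $e^{-L}$. We show that the restrictions such an event imposes on a subsample are essentially restrictions on pairs of points. We then build a nearby distribution whose support contains no restricted pair. The learner succeeds on that distribution by A1, and a trial has a reasonable chance of imitating a sample from it.

**A finite population.** Fix points $(z_y)_{y\in V}$ with $|V|=N$, and let $R_V$ be the risk under their empirical distribution. Call $a$ *good* if $R_V(a)\le R_V^*+3\varepsilon/2$. Let $\pi$ be the law of a subset containing each index independently with probability $p=n/N$. For $T\subseteq V$, let $\mathrm{succ}(T)$ be the probability that a trial on pool $T$ returns a good action.

**Proposition 2.** *For all sufficiently large $N$, uniformly over populations, the family $\mathcal E=\{T:\mathrm{succ}(T)<e^{-b}/32\}$ has $\pi(\mathcal E)\le e^{-L}$.*

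Until the proposition is proved, assume that $\pi(\mathcal E)>e^{-L}$ and that $N$ is large. Put
$$\Lambda=\log n,\quad s=10^{-4}/\Lambda,\quad t=8\rho,\quad \gamma=t/s,\quad r=tp,\quad B=t\gamma L.$$
Our parameter choices give
$$n^{-1}\le\gamma\lesssim c_0,\qquad n^{-1}\le B\lesssim c_0^2b/\Lambda,\qquad t\gamma^2\Lambda L\lesssim c_0^3,\qquad \rho n\ge200m.\tag{1}$$

For a random set $T$, let $T_u$ keep each element independently with probability $u$. We couple these thinnings so that $T_t$ is a thinning of $T_s$. If $T$ has law $\nu$, then $\nu_u$ denotes the law of $T_u$.

**The structure of bad pools.** We will select a law $\mu$ for $T$, and take expectations under it. For a set $e$, let $\mu^e=\mu(\cdot\mid e\subseteq T)$ and
$$w_e=\mu(e\subseteq T)/p^{|e|}.$$
Let $Y_e^u$ be the density of $T_u\setminus e$ under $\mu^e$ with respect to its law under $\mu$, with value $1$ on null sets. Define
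$$H_e^u=\mathbf E\big(\sqrt{Y_e^u}-1\big)^2.$$
Call $e$ *admissible* if $|e|\le2$ and $w_e\ge n^{-21}$. The empty set is admissible.

**Lemma 3 (Extremal law).** *There are $F\subseteq V$ with $|F|\le L$ and a law $\mu$ on subsets of $V\setminus F$ such that $T\cup F\in\mathcal E$ almost surely, and the following hold.*

*(a) Every $w_z\le8$. Moreover, $\sum_zp(\sqrt{w_z}-1)^2\lesssim L$ and $\sum_zpw_zH_z^s\lesssim L$.*

*(b) Every function $h$ of $T_s$, or of $T_t$, satisfies $\operatorname{Var}h\le2\,\mathbf E\operatorname{Var}(h\mid T)$.*

*(c) If $e$ is admissible and $\nu\ll\mu^e$, the relative entropy of the law of $T_s\setminus e$ under $\nu$ from its law under $\mu$ is at most $4s\,(\mathrm{KL}(\nu\|\mu^e)+22\Lambda)$.*

**Lemma 4 (Contraction).** *Let $e$ be admissible.*

*(a) For any function $g$ of $T_t\setminus e$, with $\mu^e$-probability at least $1-n^{-100}$,*
$$|\mathbf E[g\mid T]-\mathbf Eg|\le20\sqrt{\gamma\operatorname{Var}g}+2\sqrt{\gamma\operatorname{Var}(g\mid T)}.$$

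*(b) $H_e^t\lesssim\gamma H_e^s+n^{-50}\lesssim\gamma$.*

Define a graph on $V_+=\{z\notin F:w_z\ge n^{-10}\}$ by joining distinct $y,z$ when $w_{\{y,z\}}<w_yw_z/2$. Write $y\sim z$ for adjacency, and put $d_z=\sum_{y\sim z}w_y$. The family
$$\mathcal F_z=\{W:\ Y_z^t(W\setminus z)<1/4\text{ and }W\text{ contains no neighbor of }z\}$$
consists of the subsamples that suppress $z$ in a way the graph does not explain.

**Lemma 5 (Pairs suffice).** *We have $rd_z\lesssim H_z^t$ for each $z\in V_+$, and*
$$\sum_{z\in V_+}rw_zH_z^t\lesssim B,\qquad \sum_{z\in V_+}rw_z\,\mathbf P(T_t\in\mathcal F_z)\lesssim c_0^3+n^{-3}.$$

This structure lets us place a legitimate input for $\mathsf A$ inside a bad pool. Below, sets and multisets are identified with their vectors of multiplicities.

**Lemma 6 (Embedding).** *There is a joint law of $T\sim\mu$, a multiset $S$ over $V$, and a set $S_0\subseteq T\cup F$ with the following properties.*

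*(i) $\mathsf A(S)$ is good with probability at least $0.7$.*

*(ii) With probability at least $0.98$, the support of $S$ lies in $T\cup F$ and $\|S-S_0\|_1\le CB$.*

*(iii) The law of $(T,S_0)$ has relative entropy at most $CB$ from that of $(T,(T\cup F)_\rho)$.*

*Proof of Proposition 2.* Call a multiset *useful* if $\mathsf A$ returns a good action on it with probability at least $1/4$. By (i), $S$ is useful with probability at least $0.6$.

Consider the event that $|T\cup F|\le1000n$ and $S_0$ is within distance $CB$ of a useful multiset supported in $T\cup F$. Since $\mathbf E|T\cup F|\le9n$, property (ii) shows that this event has probability at least $1/2$. By (iii) and data processing, its probability is at least $e^{-2CB}/4$ when $S_0$ is replaced by $(T\cup F)_\rho$. Some fixed $T$ in the support of $\mu$ attains this bound.

On the pool $T\cup F$, a prescribed sequence of $j$ edits has probability at least $(4000n)^{-j}/2$. Hence, by (1) and for small $c_0$,
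$$\mathrm{succ}(T\cup F)\ge\tfrac1{32}e^{-2CB}(4000n)^{-CB}\ge e^{-b}/32.$$
This contradicts $T\cup F\in\mathcal E$. ∎

*Proof of Theorem 1.* Draw the population i.i.d. from $P$, and independently draw $T\sim\pi$. The pool indexed by $T$ is an i.i.d. sample of size $\mathrm{Bin}(N,n/N)$. By Proposition 2, one of the $K$ trials is good with probability at least $1-2e^{-L}$.

Now let $N\to\infty$. The candidates are independent of the points outside $T$, so $\max_j|R_V(a_j)-R_P(a_j)|\to0$ in probability. Also $R_V^*\le R_V(h)\to R_P(h)$ for each fixed $h\in\mathcal H$. The pool size converges to $\mathrm{Poisson}(n)$ in total variation. Thus, with a Poisson pool, some candidate has excess risk at most $7\varepsilon/4$ with probability at least $1-2e^{-L}$.

Truncating the pool matters with probability at most $e^{-L}$. Since $\log K\lesssim L$, Hoeffding's inequality makes all validation losses accurate to $\varepsilon/8$, except with probability $e^{-L}$. The total failure probability is below $\delta$. ∎

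### 2.3 Limits of boosting with few calls

**Theorem 7.** *There are absolute constants $c,C,\delta_0>0$ such that the following holds. Suppose $\delta\le\delta_0$, $K\ge2$, and*
$$C(L+\log K)\,\varepsilon^{-2}\le m\le\varepsilon^{-3}.\tag{2}$$
*Then every valid booster making at most $K$ calls uses at least*
$$c\,m\big(L^{1/3}+\sqrt{L/\log K}\big)$$
*samples.*

We construct learners that reveal the benchmark only when their input passes a hidden test, and otherwise memorize the input. Memorization handles distributions that produce many repeated points, so the test need only accept the others.

**The problem.** Let $\mathcal Z=\mathcal X\times\mathcal Y$ for large finite sets $\mathcal X,\mathcal Y$. Put $\kappa=10\varepsilon$, and fix $q\ge1$ with $\kappa q\le1$. The loss is $(1-\text{gain})/2$, and there are two kinds of actions.

- A set $D\subseteq\mathcal Z$ with $|D|\le m$ has gain $\mathbf 1\{(x,y)\in D\}$.
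- A partial function $a$ from $\mathcal X$ to $\mathcal Y$ has gain $\kappa\,(q\,\mathbf 1\{a(x)=y\}-1/2)$.

The hidden data consist of three independent objects: a uniform function $f:\mathcal X\to\mathcal Y$, a set $\mathcal X^*$ containing each $x$ independently with probability $1/q$, and i.i.d. tags $\phi(x)$. Let $f^*$ be the restriction of $f$ to $\mathcal X^*$, with graph $\mathcal Z^*$. We take $\mathcal H=\{f^*\}$, and let $P$ be uniform on the graph of $f$.

For a distribution $Q$ on $\mathcal Z$, write
$$\omega=Q(\mathcal Z^*),\qquad\theta_z=1-e^{-mQ(z)/2},\qquad\Gamma=\sum_zQ(z)\theta_z.$$
Note that $\sum_z\theta_z^2\le m\Gamma/2$.

A *gate* uses the hidden data to declare a multiset open or closed. In this subsection $n$ denotes the booster's sample size. We require two properties, for arbitrarily large $\mathcal X$ and $\mathcal Y$.

**G1.** For all hidden data and all $Q$ with $q\omega>1/2$ and $\Gamma<2\kappa q\omega$, the gate opens with probability at least $0.8$ on a Poisson sample of intensity $mQ/2$.

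**G2.** Fix $f$ and $n$ distinct points of its graph. Fix $K$ multisets of size at most $m$, formed from these points and points off the graph. With probability at least $2\delta$ over $(\mathcal X^*,\phi)$, the gate is closed on all $K$.

**Lemma 8.** *Under (2), a gate satisfying G1 and G2 rules out any valid booster with $n$ samples and $K$ calls.*

*Proof.* The learner keeps the first $\min\{\mathrm{Poisson}(m/2),m\}$ points of its input. It returns $f^*$ if the gate opens on these points, and otherwise returns the set $D$ of distinct points kept.

We first check A1. The truncation matters with probability at most $0.01$, so consider a Poisson sample from $Q$.

- If $q\omega\le1/2$, then $f^*$ has nonpositive expected gain, and either output is acceptable.
- If $q\omega>1/2$ and $\Gamma\ge2\kappa q\omega$, note that $Q(D)$ has mean $\Gamma\ge\kappa$ and variance at most $2\Gamma/m$. With probability at least $0.99$ it is at least $\kappa q\omega$, which exceeds the expected gain of $f^*$.
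- In the remaining case, G1 applies.

Thus the excess risk is nonpositive with probability at least $3/4$.

Now consider a fictitious run of the booster in which every call returns $D$. This run depends only on the sample and on random coins. As $|\mathcal X|,|\mathcal Y|\to\infty$, the following hold with probability $1-o(1)$: the sample points are distinct, no query contains another point of the graph of $f$, the output has expected gain below $0.05\kappa$, and $f^*$ has expected gain above $0.49\kappa$. The excess risk then exceeds $2\varepsilon$.

The fictitious run is independent of $(\mathcal X^*,\phi)$. By G2, the actual run agrees with it with probability at least $2\delta-o(1)$. The booster therefore fails with probability above $\delta$ for some fixed hidden data. ∎

The first gate checks that a sum of hidden sign vectors is as dispersed as independent sampling would make it. With probability $e^{-O(L)}$, the whole pool is unusually well balanced. A subsample containing a fraction $\tau$ of such a pool then passes with probability only $e^{-\Omega(\tau^2L)}$.

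**Lemma 9 (Dispersion gate).** *Under the hypotheses of Theorem 7, if $L/\log K$ is sufficiently large, there is a gate satisfying G1 and G2 with $n\gtrsim m\sqrt{L/\log K}$.*

The second gate looks for three special points of the same hidden color.

**Lemma 10 (Collision gate).** *Under the hypotheses of Theorem 7, there is a gate satisfying G1 and G2 with $n\gtrsim mL^{1/3}$.*

*Proof of Theorem 7.* Apply Lemma 8 to each gate and take the larger bound. When $L/\log K$ is bounded, Lemma 10 alone suffices. ∎

#### 2.3.1 Comparison of the bounds

Assume the hypotheses of Theorem 7, with $\delta_0$ small enough, and suppose $K\ge L^2$. Apply Theorem 1 with $b=\min\{L^{1/3},\log(K/(33L))\}$. The least sample size $n^*(K)$ of a valid booster with $K$ calls then satisfies
$$L^{1/3}+\sqrt{\frac L{\log K}}\ \lesssim\ \frac{n^*(K)}m\ \lesssim\ \Big(L^{1/3}+\sqrt{\frac L{\log K}}\Big)\log m.$$
The range (2) includes choices with $m$ polynomial in $L+\log K$. Consequently, for $1/3\le\alpha<1/2$, the number of calls needed for a worst-case multiplier $\widetilde O(L^\alpha)$ is $\exp(\widetilde\Theta(L^{1-2\alpha}))$.

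## 3 Future directions

One logarithmic factor separates our bounds. The upper bound holds for all $m$ and $\varepsilon$, but we have proved the full lower bound only in the range (2). Our hard learners are improper and use a specially designed loss, so familiar losses may admit better trade-offs. It would also be interesting to obtain the computational gap from a standard cryptographic assumption, with the learner's code available to the booster.

## A Technical appendix

*Proof of Lemma 3.* We begin with two facts about an arbitrary law $\nu$. Give the coordinates independent uniform times. Let $k_z(u)$ be the expectation of $\mathrm{kl}(\nu(z\in T\mid\cdot)\|p)$, where we condition on the identities and values of the other coordinates with time below $u$. By convexity, $k_z$ is nondecreasing. The chain rule gives $\mathrm{KL}(\nu\|\pi)=\sum_z\int_0^1k_z(u)\,du$. Stopping at time $s$ and using data processing yields
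$$\mathrm{KL}(\nu_s\|\pi_s)\le s\,\mathrm{KL}(\nu\|\pi),\qquad\sum_z\mathbf E_\nu\,\mathrm{kl}\big(\nu(z\in T\mid T_s\setminus z)\,\|\,p\big)\le\frac{\mathrm{KL}(\nu\|\pi)}{1-s}.\tag{3}$$

Consider pairs $(F,\nu)$, where $\nu$ is a law on subsets of $V\setminus F$ with $T\cup F\in\mathcal E$ almost surely. Restricting $\pi$ to $V\setminus F$, define
$$\Phi(F,\nu)=\mathrm{KL}(\nu\|\pi)-\frac1{2s}\mathrm{KL}(\nu_s\|\pi_s)+|F|.$$
By compactness there is a minimizer $(F,\mu)$. The pair $(\emptyset,\pi(\cdot\mid\mathcal E))$ has value at most $L$, so (3) gives $|F|\le L$ and $\mathrm{KL}(\mu\|\pi)\le2L$.

Since $\mu(z\in T\mid T_s\setminus z)=pw_zY_z^s$, (3) also gives
$$\sum_zp\,\mathbf E\big(\sqrt{w_zY_z^s}-1\big)^2\le4L.$$
Jensen's inequality bounds the first sum in (a), and the triangle inequality in $L^2$ then bounds the second.

For $\nu\ll\mu$, we claim that
$$\Phi(F,\nu)-\Phi(F,\mu)=\mathrm{KL}(\nu\|\mu)-\frac1{2s}\mathrm{KL}(\nu_s\|\mu_s).\tag{4}$$
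The difference between the two sides is affine in $\nu$ and vanishes at $\mu$. The right side is of second order near $\mu$. Since $\mu$ is an interior minimizer among laws on its support, the affine difference must be zero.

It follows that $\mathrm{KL}(\nu_s\|\mu_s)\le2s\,\mathrm{KL}(\nu\|\mu)$, which proves (c) for $e=\emptyset$. Expanding to second order at $\mu$ shows that conditional expectation from centered functions of $T$ to functions of $T_s$ has squared $L^2$ norm at most $2s\le1/2$. The same holds for its adjoint, and after further thinning. The law of total variance now gives (b).

Next let $1\le|e|\le2$, $w_e>0$ and $\nu\ll\mu^e$. Moving $e$ into $F$ gives another feasible pair, so minimality implies
$$\Phi(F,\nu)-\Phi(F,\mu)\ge|e|\Big(\log\frac1p-\frac{\mathrm{kl}(s\|sp)}{2s}-1\Big).$$
Combine this with (4) and $\mathrm{KL}(\nu\|\mu)=\mathrm{KL}(\nu\|\mu^e)-\log(p^{|e|}w_e)$ to get
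$$\frac{\mathrm{KL}(\nu_s\|\mu_s)-|e|\,\mathrm{kl}(s\|sp)}{2s}\le\mathrm{KL}(\nu\|\mu^e)-\log w_e+|e|.\tag{5}$$

Let $D$ be the divergence in (c). Put $W=T_s\setminus e$ and $e'=T_s\cap e$, which are independent under $\nu$. By the chain rule, the numerator in (5) equals
$$D-\mathbf E_\nu\log\frac{\mu_s(e'\mid W)}{\pi_s(e')}.$$
For $e'=\emptyset$, the logarithm is at most $O(sp)$. For a fixed nonempty $e'$, the Donsker–Varadhan inequality bounds its mean over $W$ by $D+\log w_{e'}+O(sp)$. As $\nu(e'\ne\emptyset)\le2s$, we obtain
$$\frac{1-2s}{2s}D\le\mathrm{KL}(\nu\|\mu^e)-\log w_e+\frac1{2s}\sum_{\emptyset\ne e'\subseteq e}s^{|e'|}(1-s)^{|e\setminus e'|}\log w_{e'}+|e|+O(p).$$
For $e=\{z\}$ and $\nu=\mu^e$, the right side is $1-\frac12\log w_z+O(p)$. Hence $w_z\le8$ for large $N$. Using this bound, for any admissible $e$ the right side is at most $\mathrm{KL}(\nu\|\mu^e)+21\Lambda+5$. This proves (c). ∎

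*Proof of Lemma 4.* Write $\tilde g=\mathbf E[g\mid T_s]$, which is a function of $T_s\setminus e$. Given $T$, expand $g$ in the orthonormal product basis of the independent bits $\mathbf 1\{y\in T_t\}$. Let $\Omega_j$ be the sum of squared coefficients of degree $j$. Each bit has squared correlation at most $\gamma$ with $\mathbf 1\{y\in T_s\}$, so
$$\operatorname{Var}(\tilde g\mid T)\le\sum_{j\ge1}\gamma^j\Omega_j\le\gamma\operatorname{Var}(g\mid T).\tag{6}$$
By Lemma 3(b), $\operatorname{Var}\tilde g\le2\gamma\operatorname{Var}g$.

The event $|\tilde g-\mathbf Eg|>20\sqrt{\gamma\operatorname{Var}g}$ therefore has $\mu$-probability at most $1/200$. By (6), its probability is at least $3/4$ given any $T$ violating (a). Let $\nu$ be $\mu^e$ conditioned on such a violation. The divergence in Lemma 3(c) is then at least $\frac34\log200-\log2>1$, which forces $\mathrm{KL}(\nu\|\mu^e)\ge100\Lambda$. This proves (a).

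For (b), take $g=(\sqrt{Y_e^t}-1)/(\sqrt{Y_e^t}+1)\in[-1,1]$, and write $\mathbf E^e$ for expectation under $\mu^e$. Then $\mathbf E^eg-\mathbf Eg=H_e^t$, and both $\mathbf Eg^2$ and $\mathbf E^eg^2$ are at most $H_e^t$. Part (a), (6) and the bound on $\operatorname{Var}\tilde g$ give
$$\mathbf E(\tilde g-\mathbf Eg)^2+\mathbf E^e(\tilde g-\mathbf Eg)^2\lesssim\gamma H_e^t+n^{-100}.$$
Now $H_e^t=\mathbf E[(Y_e^s-1)(\tilde g-\mathbf Eg)]$. Factor $Y-1=(\sqrt Y-1)(\sqrt Y+1)$ and apply Cauchy–Schwarz to get
$$(H_e^t)^2\lesssim H_e^s\,(\gamma H_e^t+n^{-100}).$$
Since $H_e^s\le2$, part (b) follows. ∎

*Proof of Lemma 5.* The bound on $\sum_z rw_zH_z^t$ follows from Lemmas 3(a) and 4(b).

*Degrees.* Let $X$ count the neighbors of $z$ in $T_t$, and put $a=\mathbf EX=rd_z$. The definition of the graph gives $\mathbf E[XY_z^t]\le a/2$, and Lemma 3(b) gives $\operatorname{Var}X\le2a$. Since $(1-Y)_+^2\le4(\sqrt Y-1)^2$,
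$$a/2\le\mathbf E[X(1-Y_z^t)_+]\le2\sqrt{(2a+a^2)H_z^t}.$$
Because $H_z^t\lesssim\gamma$ is small, we conclude that $a\lesssim H_z^t$.

*Single points have little effect.* Fix $z\in V_+$, and define
$$g=\mathbf 1\{T_t\in\mathcal F_z\},\quad\varphi=\mathbf Eg,\quad\alpha=\mathbf E[g\mid T],\quad\alpha_y=\mathbf P(T_t\cup y\in\mathcal F_z\mid T).$$
We claim that, outside an event of probability $O(n^{-9})$,
$$\alpha\lesssim\gamma\qquad\text{and}\qquad\alpha_y\lesssim\gamma\ \text{ for all }y\in T.\tag{7}$$
Lemma 4(a) shows that an indicator with mean $O(\gamma)$ has conditional mean $O(\gamma)$, except with probability $n^{-100}$. As $\varphi\lesssim H_z^t\lesssim\gamma$, this handles $\alpha=\alpha_z$. If $y\sim z$, then $\alpha_y=0$. Also $\mathbf P(T\not\subseteq V_+)\le n^{-9}$.

For any other $y\in V_+$, the pair $e=\{y,z\}$ is admissible. Let $Y'=\mathbf E[Y_y^t\mid T_t\setminus e]$. For $W$ disjoint from $e$, Bayes' rule gives
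$$Y_z^t(W\cup y)=\frac{w_e}{w_yw_z}\cdot\frac{Y_e^t(W)}{Y'(W)}$$
whenever $W\cup y$ is a possible value of $T_t\setminus z$. Thus $W\cup y\in\mathcal F_z$ forces $Y_e^t(W)<3/4$ or $Y'(W)>3/2$. By Lemma 4(b) and Jensen's inequality, this has probability $O(\gamma)$. Apply Lemma 4(a) under $\mu^{\{y\}}$, and sum the exceptional probabilities with weights $\mu(y\in T)\le8p$. This proves (7).

*A second factor of $\gamma$.* Fix $T$ satisfying (7), with $\alpha>0$. Conditioning $T_t$ on $g=1$ costs relative entropy $\log(1/\alpha)$ and produces marginals $t\alpha_y/\alpha$. Relative entropy from a product measure is superadditive, so
$$\sum_{y\in T}t(\sqrt{\alpha_y}-\sqrt\alpha)^2\le\alpha\log(1/\alpha).$$
By (7), it follows that
$$\Omega_1=\frac t{1-t}\sum_{y\in T}(\alpha_y-\alpha)^2\lesssim\gamma\,\alpha\log(1/\alpha)\lesssim\gamma\Lambda\alpha+n^{-9}.$$
Equation (6) bounds $\operatorname{Var}(\tilde g\mid T)$ by $\gamma\Omega_1+\gamma^2\alpha$. Lemma 3(b) therefore gives
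$$\operatorname{Var}\tilde g\lesssim\gamma^2\Lambda\varphi+n^{-9}.$$

Finally, Lemma 3(c) with $\nu=\mu^{\{z\}}$ and Pinsker's inequality give $\mathbf E(1-Y_z^s)_+\le1/4$. Hence
$$\tfrac34\varphi\le\mathbf E[g(1-Y_z^t)]=\mathbf E[\tilde g(1-Y_z^s)]\le\tfrac14\varphi+2\sqrt{H_z^s\operatorname{Var}\tilde g}.$$
Solving gives $\varphi\lesssim\gamma^2\Lambda H_z^s+n^{-4}$. Multiply by $rw_z$, sum over $z$, and use Lemma 3(a) and (1). ∎

*Proof of Lemma 6.* Put $\lambda=r/4=2\rho p$, and $q_y=1/(8(d_y+1))$ for $y\in V_+$. Since $\lambda^2N\to0$, Lemma 5 gives
$$\lambda^2\sum_{y\in V_+}w_y(d_y+1)\lesssim B.\tag{8}$$

*Step 1: the multiset $S$.* Independently for each $y\in V_+$, declare $y$ *active* with probability $w_yq_y$, and draw $\xi_y\sim\mathrm{Poisson}(\lambda/q_y)$. The *rivals* of $y$ are its neighbors $u$ with $d_u\ge d_y$. The expected number of active rivals is at most $1/8$. We can therefore give $y$ an independent coin such that the event "heads and no active rival" has probability exactly $1/2$.

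Let $I$ consist of the active vertices for which this event occurs. It is an independent set of the graph. Let $X$ consist of the active vertices with $\xi_y\ge1$. The probability $\lambda_y=\mathbf P(y\in X)$ satisfies
$$0\le\lambda w_y-\lambda_y\lesssim\lambda^2w_y(d_y+1).$$
Set $v_y=2/q_y$ on $I$ and $v_y=0$ elsewhere in $V\setminus F$, so that $\mathbf Ev_y=w_y$ on $V_+$. For $y\in F$, set $v_y=1/p$ and draw $\xi_y\sim\mathrm{Poisson}(\rho)$.

Independently, draw $W^0\sim\mu_t$ and variables $U_y'$ uniform on $(\lambda_y,1]$. Let $O=\{y\in V_+:U_y'\le2rw_y\}$, and let $\Delta$ be the set of neighbors of $W^0\cup O\cup(X\setminus I)$. A union bound gives
$$\mathbf P(y\in\Delta\mid y\in I)+\mathbf P(y\in\Delta\mid y\in X)\lesssim\lambda d_y.\tag{9}$$
Let $S$ contain $\xi_y$ copies of each $y\in(I\setminus\Delta)\cup F$.

Condition on all these variables except the counts on $I\cup F$. This determines $\Delta$, and $S$ is then a Poisson sample with intensities $\rho pv_y\mathbf 1\{y\notin\Delta\}$. When $|S|\ge m$, assumption A1 therefore applies with the distribution $Q\propto\sum_{y\notin\Delta}v_y\delta_{z_y}$.

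*Step 2: proof of (i).* Let $g_S(y)\in[0,1]$ depend on $S$, on $y$, and on independent randomness. We claim that
$$\mathbf E\Big(\frac1N\sum_{y\in V_+}(v_y-w_y)g_S(y)\Big)^2\lesssim\frac B{\rho n}\lesssim\frac Ln.\tag{10}$$

Conditioning on $y\in I$ amounts to overwriting independent bits: make $y$ active, set its coin to heads, and deactivate its rivals. This leaves $S$ unchanged unless some changed vertex $u$ has $\xi_u\ge1$ or has a neighbor in $X$. For a given $u$, that event has probability $O(\lambda/q_u)$ and is independent of the activity of $u$. A rival $u$ is changed with probability $w_uq_u$. Hence $S$ changes with probability $O(\lambda(d_y+1))$. The same argument applies jointly to two nonadjacent vertices.

For adjacent $y,y'$ we have $v_yv_{y'}=0$. For distinct nonadjacent $y,y'$, with $u$ ranging over their common rivals,
$$\mathbf Ev_yv_{y'}=w_yw_{y'}\prod_u(1-w_uq_u)^{-1}\le w_yw_{y'}\Big(1+2\sum_uw_uq_u\Big).$$
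In either case, expanding the product gives
$$\mathbf E\big[(v_y-w_y)(v_{y'}-w_{y'})g_S(y)g_S(y')\big]\le Cw_yw_{y'}\Big(\lambda(d_y+d_{y'}+2)+\sum_uw_uq_u\Big).$$
The common-rival terms sum to at most $C\sum_uw_uq_ud_u^2\lesssim\sum_uw_ud_u$. Each diagonal term is at most $\mathbf Ev_y^2\lesssim w_y(d_y+1)$. Now (8) and $\lambda N=2\rho n\ge1$ prove (10).

Three further errors separate $Q$ from the empirical distribution:

- By (8) and (9), $\mathbf E\,N^{-1}\sum_{y\in\Delta}v_y\lesssim L/n$.
- The contribution of $F$ is $N^{-1}\sum_{y\in F}v_y\le L/n$.
- By Lemma 3(a), the weights $w_y\mathbf 1\{y\in V_+\}$ differ from $1$ by $O(\sqrt{L/n})$ on average over $V$.

Together with (10), these give
$$\mathbf E\Big|\frac1N\sum_{y\notin\Delta}v_yg_S(y)-\frac1N\sum_{y\in V}g_S(y)\Big|\lesssim\sqrt{L/n}.$$
Apply this to the constant $1$, to the loss of $\mathsf A(S)$, and to the loss of a fixed $h\in\mathcal H$ with $R_V(h)\le R_V^*+\varepsilon/10$. For large $C_0$, all three errors are at most $\varepsilon/20$ with probability at least $0.98$. On this event, $R_Q$ and $R_V$ differ by at most $\varepsilon/10$ at both actions. The total intensity of $S$ is then at least $190m$, so the event $|S|<m$ adds at most $0.01$ to the failure probability. Assumption A1 now gives (i).

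*Step 3: the pool $T$.* Let $U_y=U_y'$ on $V_+\setminus X$, and draw $U_y$ uniformly from $[0,\lambda_y]$ on $X$. For the other $y\notin F$, draw $U_y$ uniformly from $[0,1]$. These marks are i.i.d. uniform and independent of $W^0$.

Starting from $W^0$, scan $V\setminus F$ in a fixed order. At step $y$, make $y$ a member of the current set if and only if
$$U_y\le rw_yY_y^t,$$
where $Y_y^t$ is evaluated at the current set with $y$ removed. This resamples one coordinate from its conditional law under $\mu_t$, so every intermediate set has law $\mu_t$. Call the final set $W$, and draw $T$ from its conditional law given $T_t=W$.

Call $y\in V_+$ *exceptional* if it is accepted with $U_y>2rw_y$. This has probability $rw_y\mathbf E(Y_y^t-2)_+\lesssim rw_yH_y^t$. Every other accepted vertex of $V_+$ lies in $X\cup O$.

Suppose $z\notin F$ belongs to $S$ but is rejected. Then $U_z\le\lambda w_z$, so $Y_z^t<1/4$ at step $z$. By construction, $z$ has no neighbor in $W^0\cup X\cup O$. Hence either the current set lies in $\mathcal F_z$, or $z$ has an earlier exceptional neighbor. Since $U_z$ is independent of the earlier steps, the probability that such a $z$ exists is at most
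$$\sum_z\lambda w_z\mathbf P(T_t\in\mathcal F_z)+C\sum_yrw_yH_y^t\,\lambda d_y\ \lesssim\ c_0^3+n^{-3}+B\gamma.$$
By (1), this is below $0.01$ for our choice of constants.

*Step 4: the set $S_0$ and proof of (ii).* For $y\in X$, define $I_y'$ as we defined $I_y=\mathbf 1\{y\in I\}$, but ignore rivals that lie in $X$ or have a neighbor in $X\setminus y$. Given $X$, the bits $I_y'\ge I_y$ are independent with means at least $1/2$. Thin them to independent fair bits $\beta_y\le I_y'$, and use fresh fair bits outside $X$. The vector $\beta$ is independent of $(U,W^0,W,T)$.

A union bound over the ignored rivals gives
$$\mathbf E\sum_{y\in X}(I_y'-I_y)\le\sum_y\lambda w_y\sum_{u\sim y}(\lambda w_u+w_uq_u\lambda d_u)\lesssim B.$$
Both $\sum_{y\in X}I_y$ and $\sum_{y\in X}\beta_y$ have mean $\mathbf E|X|/2$. Therefore $\mathbf E\sum_{y\in X}|I_y-\beta_y|\lesssim B$.

Define
$$S_0\setminus F=\{y\in W\cap V_+:\ U_y\le\lambda w_y,\ \beta_y=1\}.$$
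On $F$, use independent $\mathrm{Bernoulli}(\rho)$ membership bits, each coupled to $\xi_y$ with expected discrepancy $O(\rho^2)$.

If the support of $S$ lies in $W\cup F$, then $\|S-S_0\|_1$ is at most the discrepancy on $F$ plus
$$\sum_{y\in X}(\xi_y-1)+|X\cap\Delta|+\sum_{y\in X}|I_y-\beta_y|+\big|\{y\in V_+:\lambda_y<U_y\le\lambda w_y\}\big|.$$
Each contribution has mean $O(B)$, by (8), (9) and $\rho^2L\le B$. Markov's inequality and Step 3 prove (ii).

*Step 5: proof of (iii).* Condition on $(W^0,W,T)$, which determines the whole scan. The accepted marks are then independent and uniform on their acceptance intervals. Thus $S_0$ includes the vertices $y\in W\cap V_+$ independently, with probabilities
$$\sigma_y=\tfrac12\min\{1,1/(4Y_y^t)\}.$$
We have $\mathrm{kl}(\sigma_y\|1/8)\lesssim\min\{1,(Y_y^t-1)^2\}$. The expected divergence of $S_0\setminus F$ from a $1/8$-thinning of $W$ is therefore at most a constant times
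$$\sum_{y\in V_+}rw_y\,\mathbf E\big[Y_y^t\min\{1,(Y_y^t-1)^2\}\big]+n^{-9}\ \lesssim\ \sum_{y\in V_+}rw_yH_y^t+n^{-9}\ \lesssim\ B.$$
Here $n^{-9}$ accounts for vertices outside $V_+$. A $1/8$-thinning of $W$ is a $\rho$-thinning of $T$, and $S_0\cap F$ already has the required law. Data processing proves (iii). ∎

*Proof of Lemma 9.* Take $q=1$ and $d=\lfloor L/3\rfloor$, with tags uniform on $\{-1,1\}^d$. Write $\phi_z=\phi(x)$ for $z=(x,y)$. For a large constant $C_2$, set
$$\tau=C_2\sqrt{(\log K)/d},\qquad n=\lfloor m/(200\tau)\rfloor.$$
Since $L/\log K$ is large, $n\ge m$.

Let $D^*$ be the set of distinct input points lying in $\mathcal Z^*$, and put $k=|D^*|$. With $C_1$ a large constant, the gate opens if $k\ge m/8$ and
$$\Big\|\sum_{z\in D^*}\phi_z\phi_z^\top\Big\|_{\mathrm{op}}>C_1m\qquad\text{or}\qquad\Big\|\sum_{z\in D^*}\phi_z\Big\|^2\ge d(k-\tau m).$$

*G1.* Each $z\in\mathcal Z^*$ enters $D^*$ independently with probability $\theta_z\ge\frac m2Q(z)(1-\theta_z)$. Hence $\mathbf Ek\ge\frac m2(\omega-\Gamma)\ge m/5$, and $k\ge m/8$ with probability at least $0.99$.

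Summing over $\mathcal Z^*$, put $v=\sum\theta_z\phi_z$ and $\Sigma=\sum\theta_z\phi_z\phi_z^\top$. Suppose first that $\|\Sigma\|_{\mathrm{op}}>2C_1m$. Along a top unit eigenvector, the empirical quadratic form has variance at most $d$ times its mean. By Chebyshev's inequality, the first test passes with probability at least $0.99$.

Otherwise, consider
$$U=\Big\|\sum_{z\in D^*}\phi_z\Big\|^2-dk=\sum_{z\ne z'\in D^*}\langle\phi_z,\phi_{z'}\rangle.$$
Its mean is $\|v\|^2-d\sum\theta_z^2\ge\|v\|^2-dm\kappa$. Expanding in the centered membership bits gives
$$\operatorname{Var}U\le8v^\top\Sigma v+8d^2\sum\theta_z^3+2\|\Sigma\|_F^2\lesssim m\|v\|^2+dm^2.$$
With probability at least $0.99$, therefore, $U\ge-dm(\kappa+C/\sqrt d)$. By (2), $\kappa\le d^{-1/2}$, so the second test passes if $C_2$ is large.

*G2.* Let $E$ be the event that every coordinate of the sum of all $n$ tags has magnitude at most $\sqrt n/2$. Since $n$ is large, $\mathbf P(E)\ge4^{-d}\ge e^{-L/2}$.

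Condition on coordinate sums satisfying $E$, and fix a query with $m/8\le k\le m$. The coordinates $S_i$ of $\sum_{z\in D^*}\phi_z$ are independent. Each is a sum of $k$ signs drawn without replacement, whose mean $u_i$ satisfies $u_i^2\le k^2/(4n)$.

As in [17], the Doob increment of $S_i$ at draw $j$ has range at most $2(n-k)/(n-j)$. Hoeffding's lemma shows that $S_i-u_i$ is sub-Gaussian with variance proxy $\sigma^2=k+1-k^2/n$. Moreover,
$$\sigma^2+u_i^2\le k-\frac{m^2}{100n}\le k-2\tau m.$$
For $0\le a\le c/m$, integration against a standard Gaussian gives
$$\mathbf Ee^{aS_i^2}\le(1-2a\sigma^2)^{-1/2}\exp\Big(\frac{au_i^2}{1-2a\sigma^2}\Big)\le\exp\big(a(k-2\tau m)+Ca^2m^2\big).$$
Taking $a$ to be a small multiple of $\tau/m$, the second test passes with conditional probability at most $e^{-c\tau^2d}\le1/(4K)$.

Unconditionally, the first test passes with probability at most $e^{-m}$. This follows from the bound $\mathbf P\{\|M\|_{\mathrm{op}}>C(\sqrt k+\sqrt d+x)\}\le2e^{-x^2}$ for a $k\times d$ matrix $M$ of independent signs [18, Thm. 4.4.5]. All queries are thus closed with probability at least $\frac34e^{-L/2}-Ke^{-m}\ge2\delta$. ∎

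*Proof of Lemma 10.* For a large constant $C_3$, set
$$j=\lceil1/\kappa\rceil,\qquad q=\frac m{C_3j^2},\qquad n=\Big\lfloor\frac{mL^{1/3}}{2C_3}\Big\rfloor.$$
By (2), we have $q\ge1$, $\kappa q\le1/32$ and $j\ge2(L+\log K)$. Let the tags be uniform colors in $\{1,\dots,j^3\}$, and let $D_2$ be the set of input points occurring at least twice. The gate opens if the input contains three distinct points of $\mathcal Z^*$ with the same color, or if
$$|D_2\cap\mathcal Z^*|\ge\max\{j,\ 8|D_2|/q\}.$$

*G1.* Put $a=q\omega>1/2$. Set aside the two heaviest atoms of each color in $\mathcal Z^*$.

Suppose first that the remaining mass is at least $\omega/2$. Within each color, deal all atoms into three groups in decreasing order of mass. Each group receives at least a third of that color's remaining mass. The three groups of color $i$ thus each have Poisson intensity at least some $x_i$, where $\sum_ix_i\ge m\omega/12\ge C_3j^2/24$. The probability of seeing no monochromatic triple is at most
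$$\prod_i\big(1-(1-e^{-x_i})^3\big).$$
This is below $0.01$ if some $x_i\ge10$. Otherwise, convexity bounds it by $\exp(-\sum_i(x_i/11)^3)\le\exp(-(C_3/264)^3)<0.01$.

In the other case, the heaviest atoms, one per color, have total mass at least $\omega/4$. Atoms of intensity above $1$ have total mass at most $2\Gamma\le\omega/8$. Hence at most $j^3$ atoms of $\mathcal Z^*$, each of intensity at most $1$, have total intensity at least $C_3aj^2/16$. An atom of intensity $x\le1$ is repeated with probability at least $x^2/6$. By Cauchy–Schwarz,
$$\mathbf E|D_2\cap\mathcal Z^*|\gtrsim C_3^2a^2j.$$
On the other hand, $\mathbf E|D_2|\le\sum_z\theta_z^2\le m\kappa a\le2C_3aqj$. For large $C_3$, Chernoff's and Markov's inequalities show that the second test passes with probability at least $0.9$.

*G2.* For a fixed query, $|D_2\cap\mathcal Z^*|$ is dominated by $\mathrm{Bin}(|D_2|,1/q)$. The second test therefore passes with probability at most $2^{-j}$.

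The first test cannot pass if the $n$ points contain no monochromatic triple in $\mathcal Z^*$. To bound this probability, compare with $\mathrm{Poisson}(2n)$ points. The numbers of points of $\mathcal Z^*$ in the different colors are then independent Poisson variables with mean $x=2n/(qj^3)\le L^{1/3}/j\le1$. No triple occurs with probability at least $(1-x^3/6)^{j^3}\ge e^{-L/3}$. Also $\mathbf P\{\mathrm{Poisson}(2n)<n\}\le e^{-L}$.

All queries are thus closed with probability at least $e^{-L/3}-e^{-L}-K2^{-j}\ge2\delta$. ∎
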